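\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Ball{\mathbb{B}}
\def\Sph{\mathcal{S}^{d-1}}
\def\Y{\mathcal{Y}}
\def\Loss{\mathcal{L}}
\def\N{\mathcal{N}}
\def\Res{\mathcal{R}}
\def\G{\mathcal{G}}
\def\ii{\mathrm{i}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Universality of Minimum Density Hyperplanes\\ under $2+\eps$ Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension $d$ of a sample is comparable to its size $n$, projection
pursuit finds low density hyperplanes even where the population has none. We
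show that this overfitting is always that of a Gaussian mixture, provided only
that the one-dimensional projections of the distribution have uniformly bounded
moments of some order greater than two. For every accuracy $\eps$ and all large
$d$, each projection vector splits into a part which takes at most $e^{\eps d}$
values and a remainder. In the projection onto the remainder the data can be
replaced by a Gaussian mixture whose number of components does not depend on
$d$. If $d=O(n)$ then, with high probability, the replacement changes the
minimum of any bounded Lipschitz empirical risk, under any deterministic
constraint, by at most $\eps$. This covers minimum density hyperplanes of fixed
bandwidth. It needs no convexity, no independence between features, no model
for the labels, and no assumption that projections are normal. We deduce a
variational formula for isotropic data with concentrated quadratic forms, and an
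explicit bound on the depth of spurious valleys for bounded data. The main
result is false if only second moments are bounded.
\end{abstract}

\section{Introduction}

This paper addresses the following question: {\em A hyperplane is chosen to
minimise the empirical density along it, from a sample whose size is comparable
to its dimension. How much of the resulting valley belongs to the population,
and what determines the rest?}

\citet{BD09} proposed the integral of the density along a hyperplane as a
measure of low density separation. \citet{PHT16} turned it into a method for
clustering and semi-supervised classification. Their {\em minimum density
hyperplane} (MDH) minimises this integral for a Gaussian kernel density
estimator. Since the criterion depends only on a one-dimensional projection, it
can be used in dimensions beyond the reach of other density based methods.
Their benchmarks include samples with $(n,d)=(698,72)$, $(600,60)$ and
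$(10929,561)$. When $d/n$ is not negligible, however, the empirical criterion is
not uniformly close to its mean. The search over directions then creates part
of the valley that it reports.

The classical theory of projections does not describe such a search.
\citet{Sud78} and \citet{DF84} showed that {\em most} projections of a high
dimensional distribution are nearly Gaussian. Extensions to scale mixtures, and
rates of convergence, are given by \citet{DZ13} and \citet{BCG20}. An optimiser
can exploit a set of directions of exponentially small measure, which these
results ignore. For Gaussian samples the projections that can be reached have
been studied by \citet{BKN18} and \citet{MZ22}, and the algorithmic threshold by
\citet{HSS26}. Gaussian samples, of course, contain no clusters.

A separate line of work asks when non-Gaussian data can be replaced by Gaussian
data in empirical risk minimisation. \citet{HL23} proved such a universality
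theorem for random features and convex losses, and \citet{MRSS23} for maximum
margin classifiers. The closest result to ours is that of \citet{MS22}, which
allows nonconvex losses. It assumes that the features are subgaussian, and that
{\em every} feasible projection is asymptotically normal. \citet{Dan23} make the
corresponding assumption within each component of a given mixture. The
normality assumption must be verified model by model, and over the whole sphere
it fails even for independent binary features. It is also known that the
conclusion can fail, for elliptical data \citep{ElK18}, for linear factor
mixtures \citep{ML25}, and for random features in the quadratic scaling
\citep{Wen25}. In the last two models the correct description retains a low
dimensional non-Gaussian signal and treats the rest as Gaussian.

We prove that a description of this kind holds for every distribution whose
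one-dimensional projections have bounded moments of some order $q>2$. For any
accuracy $\eps$, and large $d$, every vector $\theta$ in the unit ball is split
as $\theta=w+r$, and its projections are replaced according to
\[
\theta\cdot X_i \quad\longrightarrow\quad w\cdot X_i+r\cdot G_i .
\]
The vector $w$ takes at most $e^{\eps d}$ values, too few to overfit. The
vectors $G_i$ come from a Gaussian mixture with a bounded number of components.
For $d=O(n)$ the replacement preserves, up to $\eps$, the minimum of any bounded
Lipschitz empirical risk over any deterministic feasible set. The results cited
above allow some unbounded losses, and ours does not. In exchange, both the
mixture and the normality of the projections become conclusions rather than
hypotheses.

The main new step is Lemma~\ref{lem:entropy}. It shows that the errors in
Stein's identity, collected over all directions, form a set of small metric
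entropy. The reason is that the error at $\theta$ can be recovered from a very
noisy copy of $\theta$, which carries little information.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:main}
presents the universality theorem. Section~\ref{sec:eval} uses it to evaluate
and to bound the minimum density. Section~\ref{sec:ex} gives counterexamples to
stronger statements, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$X\in\R^d$ and the label $Y$ lies in a finite set $\Y$. The label may depend on
$X$ in any way. We write $\Ball$ and $\Sph$ for the unit ball and sphere,
$\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the
Frobenius norm. Our standing assumptions are that $d\leqslant\kappa n$ and that
\begin{equation}\label{eq:A}
\E(v\cdot X)^2\leqslant 1,\qquad \E|v\cdot X|^q\leqslant M,
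\qquad\text{for all } v\in\Sph,
\end{equation}
for some fixed $\kappa>0$, $M\geqslant1$ and $q>2$. The first inequality only
sets the scale, and without loss of generality $q\leqslant3$. All constants may
depend on $q$, $M$, $\kappa$ and $|\Y|$. They never depend on $d$ or $n$, or on
the distribution in any other way. If $X'$ is an independent copy of $X$, then
Equation~(\ref{eq:A}) and Minkowski's inequality give
\begin{equation}\label{eq:inner}
\E|X\cdot X'|^q\leqslant M\,\E\|X\|^q\leqslant M^2d^{q/2}.
\end{equation}

\subsection{Clustering and Semi-Supervised Classification}

Let $K_h$ be the density of $N(0,h^2)$. The empirical density on the hyperplane
$\{x: v\cdot x=b\}$, and its mean, are
\[
\hat I(v,b)=\frac1n\sum_{i=1}^nK_h(v\cdot X_i-b),\qquad I_h(v,b)=\E K_h(v\cdot X-b).
\]
An MDH minimises $\hat I$ over a feasible set $F\subset\Sph\times[-B,B]$. We
keep $h$ and $B$ fixed, and take $F$ to be deterministic. An example is the
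balancing constraint $|b-\mu_v|\leqslant\alpha\sigma_v$ of \citet{PHT16}, with
the population mean and standard deviation of $v\cdot X$ in place of their
sample versions.

More generally we consider criteria of the form
\begin{equation}\label{eq:crit}
\hat f(v,b)=\frac1n\sum_{i=1}^n\psi(v\cdot X_i-b,Y_i),
\end{equation}
where $\psi$ is bounded, and Lipschitz in its first argument. For
semi-supervised classification let $\Y=\{-1,0,1\}$, with $0$ marking an
unlabelled example. Then $\psi(t,y)=K_h(t)+\gamma\min\{1,\max\{0,-yt\}^{a}\}$,
with $a\geqslant1$, is a capped and averaged version of the penalised density of
\citet{PHT16}. The hat loss $\max\{0,1-|t|\}$ of soft maximum margin clustering
is another example.

After fixing $b$ and rescaling, all of these become empirical risks
\[
\hat R(\theta)=\frac1n\sum_{i=1}^n\ell(\theta\cdot X_i,Y_i),\qquad \ell\in\Loss,
\]
where $\Loss$ is the set of functions $\ell:\R\times\Y\to[0,1]$ that are
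$1$-Lipschitz in the first argument.

\subsection{The Gaussian Surrogate}

Let $c:\R^d\to\{1,\dots,k\}$ be a measurable partition into cells of positive
probability, and set
\[
p_j=\Pr(c(X)=j),\qquad A_j=\E[XX^\top\mid c(X)=j],\qquad A_c=A_{c(X)}.
\]
Given $(X,Y)$, let $G\sim N(0,A_c)$, and let $(X_i,Y_i,G_i)$ be independent
copies of $(X,Y,G)$. Since $\sum_jp_jA_j\preceq I$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:comb}
\Big\|\sum_j\beta_jp_jA_j\Big\|\leqslant\max_j|\beta_j|,\qquad \beta_1,\dots,\beta_k\in\mathbb{C}.
\end{equation}
A {\em surrogate} consists of such a partition and a deterministic map
$w:\Ball\to\R^d$ for which $r(\theta)=\theta-w(\theta)$ lies in $\Ball$. The
surrogate risk is
\[
\tilde R(\theta)=\frac1n\sum_{i=1}^n\ell\big(w(\theta)\cdot X_i+r(\theta)\cdot G_i,\,Y_i\big),
\]
and $\tilde f(v,b)$ is obtained from Equation~(\ref{eq:crit}) by the same
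replacement. If $w$ takes at most $e^{\eps d}$ values, then Hoeffding's
inequality shows that, with high probability for large $n$, $\hat R$ is within
$O(\sqrt{\eps})$ of its mean at all of them. In this sense the first term does
not overfit.

We use two standard facts. Let $\Phi$ be the infimum, over any parameter set, of
an average of $n$ independent $[0,1]$-valued terms plus a bounded deterministic
penalty. The bounded differences inequality gives
\begin{equation}\label{eq:conc}
\Pr(|\Phi-\E\Phi|>t)\leqslant2e^{-2nt^2}.
\end{equation}
Symmetrisation and contraction \citep[chap.~11]{BLM13} give
\begin{equation}\label{eq:lip}
\E\sup_{v\in\Ball}\frac1n\sum_{i=1}^n|v\cdot X_i|\leqslant1+2\sqrt{d/n}\leqslant1+2\sqrt\kappa,
\end{equation}
and the same bound holds for the $G_i$.

\section{Connection to Gaussian Mixtures}\label{sec:main}

This section leads to Theorem~\ref{thm:main}, which provides a surrogate with
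the same minima as the data. We first choose the partition. We then bound the
entropy of the errors in Stein's identity, and deduce a central limit theorem
for all vectors that are nearly orthogonal to these errors.

Call a partition {\em $\eta$-regular} if, for every measurable complex function
$g$ with $|g|\leqslant1$,
\[
\big\|\E\big[g(X,Y)(XX^\top-A_c)\big]\big\|_F^2\leqslant\eta d .
\]
The first lemma is the weak regularity lemma of \citet{FK99}, in the form for
unbounded kernels due to \citet{BCCZ19}, applied to squared inner products.

\begin{lemma}\label{lem:partition}
For every $\eta>0$ there is $k$ such that every distribution satisfying
Equation~(\ref{eq:A}) has an $\eta$-regular partition with at most $k$ cells.
\end{lemma}

\begin{proof}
Let $J(x,x')=(x\cdot x')^2/d$ and $\tau=\eta/16$. By Equation~(\ref{eq:inner}),
$\E\max\{J-L,0\}\leqslant M^2L^{1-q/2}$, which is at most $\tau$ for a suitable
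constant $L$. Start with $J_0=\min\{J,L\}$. While there are functions
$f,f':\R^d\to\{-1,1\}$ with $\E[J_0(X,X')f(X)f'(X')]>\tau$, subtract
$\tau f(x)f'(x')$ from $J_0$. Each step lowers $\E J_0^2$ by at least $\tau^2$,
so there are at most $L^2/\tau^2$ steps. Let $c$ be the partition generated by
the functions used, with null cells merged into another cell.

For real $g$ with $|g|\leqslant1$ put $g_0(X)=\E[g\mid X]-\E[g\mid c(X)]$. Then
$|g_0|\leqslant2$, and $g_0$ is orthogonal to every function used. Hence
\[
d^{-1}\big\|\E[g(XX^\top-A_c)]\big\|_F^2=d^{-1}\big\|\E[g_0XX^\top]\big\|_F^2
=\E[g_0(X)g_0(X')J(X,X')]\leqslant4(\tau+\tau)=\eta/2 .
\]
For complex $g$, add the bounds for the real and imaginary parts.
\end{proof}

For $\theta\in\R^d$ and $g:\{1,\dots,k\}\times\Y\to\mathbb{C}$, define the {\em
Stein error}
\[
S_g(\theta)=\E\big[g(c(X),Y)\,(\ii X+A_c\theta)\,e^{\ii\theta\cdot X}\big]\in\mathbb{C}^d .
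\]
It would vanish if $X$ had the law $N(0,A_c)$ given its cell and label. In
general it is not small, and we have only
$\|S_g(\theta)\|\leqslant(1+\|\theta\|)\max|g|$. The next lemma shows that it
nevertheless takes few essentially different values. Its proof uses the
classical unbiased estimator of an exponential under Gaussian noise
\citep[see][]{Ste89}.

\begin{lemma}\label{lem:entropy}
For all $R\geqslant1$ and $\delta\in(0,1)$ there is $\eta>0$ with the following
property. If the partition is $\eta$-regular with at most $k$ cells, and
$d\geqslant d_0(R,\delta,k)$, then the set
$\{S_g(\theta):\|\theta\|\leqslant R,\ |g|\leqslant1\}$ is covered by at most
$\frac12e^{\delta^3d}$ balls of radius $\delta$, whose centres have norm at most
$2R$.
\end{lemma}

\begin{proof}
{\em Truncation and rounding.} The event $E=\{\|X\|^2>Td\}$ has probability at
most $1/T$. Its contribution to $S_g(\theta)$ has norm at most
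\[
\Pr(E)^{1/2}+\big(\E[\one_E\,\theta^\top A_c\theta]\big)^{1/2}
\leqslant T^{-1/2}+RM^{1/q}\,T^{1/q-1/2}.
\]
The first bound follows by testing against a unit vector and using the
Cauchy--Schwarz inequality, and the second from the inequalities of H\"older and
Jensen. Fix $T$ so that this is at most $\delta/4$. Rounding the values of $g$
to a $\delta/(8R)$-net of the unit disc costs at most a further $\delta/4$, and
leaves a number of functions $g$ that does not depend on $d$. Fix one of them,
and put $z_\theta=g(c(X),Y)\one_{E^c}\,e^{\ii\theta\cdot X}$. It remains to
cover, to accuracy $\delta/2$, the vectors
\[
S(\theta)=\E[\ii Xz_\theta]+Q(\theta)\theta,\qquad\text{where } Q(\theta)=\E[z_\theta A_c].
\]
Here $Q(\theta)=\sum_j\beta_jp_jA_j$ with $|\beta_j|\leqslant1$. Rounding the
$\beta_j$ to a $\tau$-net of the disc divides the vectors $\theta$ into a number
of groups that does not depend on $d$. By Equation~(\ref{eq:comb}), each group
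has a matrix $Q_*$ such that $\|Q(\theta)-Q_*\|\leqslant\tau$ throughout the
group. Fix one group.

{\em Recovery from a noisy copy.} Let $s=2R^2/\delta^3$, and define
\[
\hat S(y)=\E\Big[\ii X\,z_y\,e^{s\|X\|^2/(2d)}\Big]+Q_*y,\qquad y\in\R^d .
\]
Let $W\sim N(0,(s/d)I)$ be independent of $(X,Y)$, and put
$H(x)=e^{\ii W\cdot x+s\|x\|^2/(2d)}-1-\ii W\cdot x$. With expectations taken
over $(X,Y)$ only,
\begin{equation}\label{eq:three}
\hat S(\theta+W)-S(\theta)=\E[\ii Xz_\theta H(X)]-\E\big[z_\theta(XX^\top-A_c)\big]W
+(Q_*-Q(\theta))(\theta+W).
\end{equation}
A Gaussian integral gives $\E_W[H(x)\overline{H(x')}]=e^u-1-u$, where
$u=s\,x\cdot x'/d$. This is at most $u^2e^{|u|}$, and
$|x\cdot x'|\leqslant Td$ when $\|x\|^2,\|x'\|^2\leqslant Td$. By
Equation~(\ref{eq:inner}), the mean squared norm of the first term in
Equation~(\ref{eq:three}) is therefore at most
\[
\frac{s^2e^{sT}}{d^2}\,\E\big[|X\cdot X'|^3\,\one\{|X\cdot X'|\leqslant Td\}\big]
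\leqslant s^2e^{sT}\,T^{3-q}M^2\,d^{1-q/2}.
\]
The mean squared norm of the second term is at most $s\eta$, by regularity, and
that of the third is at most $\tau^2(R^2+s)$. Choose $\eta$ and $\tau$ small in
terms of $R$ and $\delta$. Since $q>2$, for large $d$ we obtain
$\E\|\hat S(\theta+W)-S(\theta)\|^2\leqslant\delta^2/64$. Thus, for every
$\theta$ in the group,
\begin{equation}\label{eq:decode}
\Pr\big(\|\hat S(\theta+W)-S(\theta)\|\leqslant\delta/4\big)\geqslant3/4 .
\end{equation}

{\em Counting.} Let $\theta_1,\dots,\theta_m$ be members of the group for which
the vectors $S(\theta_a)$ are more than $\delta/2$ apart. The sets
$D_a=\{y:\|\hat S(y)-S(\theta_a)\|\leqslant\delta/4\}$ are disjoint. The
likelihood ratio of $\theta_a+W$ with respect to $W$ has second moment
$e^{\|\theta_a\|^2d/s}$, so Equation~(\ref{eq:decode}) and the Cauchy--Schwarz
inequality give
\[
\Pr(W\in D_a)\geqslant\tfrac9{16}\,e^{-R^2d/s}=\tfrac9{16}\,e^{-\delta^3d/2}.
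\]
Hence $m\leqslant2e^{\delta^3d/2}$. A maximal family of this kind covers the
group to accuracy $\delta/2$, and $\|S(\theta_a)\|\leqslant1+R\leqslant 2R$.
Summing over the boundedly many functions $g$ and groups proves the lemma for
large $d$.
\end{proof}

We now fix notation for the rest of the paper. Given $\delta\in(0,1/4)$, put
$\Lambda=\delta^{-1/4}$ and $R=3\Lambda$. Take $\eta$ from
Lemma~\ref{lem:entropy}, any $\eta$-regular partition with at most $k$ cells,
and $d$ large in terms of $\delta$ and $k$. Let $\N\subset\Ball$ consist of the
real and imaginary parts of the centres in Lemma~\ref{lem:entropy}, divided by
$2R$, so that $|\N|\leqslant e^{\delta^3d}$. For $\|w\|\leqslant2$ define
\begin{align*}
\N(w)&=\N\cup\{w/2\}\cup\Big\{\tfrac12\sum_j\beta_jp_jA_jw:\ \beta_j\in\{-1,1\}\Big\}\subset\Ball,\\
\Res(w)&=\{r\in\Ball:\ |r\cdot u|\leqslant\delta\text{ for all }u\in\N(w)\}.
\end{align*}
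For $r\in\Res(w)$, $\|\theta\|\leqslant R$ and $|g|\leqslant1$ it follows that
\begin{equation}\label{eq:res}
|r\cdot S_g(\theta)|\leqslant\delta+4R\delta\leqslant15\Lambda\delta,\qquad
\E|r^\top A_cw|\leqslant2\delta,\qquad |r\cdot w|\leqslant2\delta .
\end{equation}
Membership of $\Res(w)$ takes the place of the condition, familiar for
independent features, that all coordinates of $r$ are small.

\begin{lemma}\label{lem:split}
There is a map $w$ on $\Ball$, taking at most $e^{2\delta d}$ values, such that
$\|w(\theta)\|\leqslant2$ and $\theta-w(\theta)\in\Res(w(\theta))$ for all
$\theta\in\Ball$.
\end{lemma}

\begin{proof}
Start from $w=0$. While some $u\in\pm\N(w)$ has $(\theta-w)\cdot u>\delta$,
replace $w$ by $w+\delta u$. Each step lowers $\|\theta-w\|^2$ by at least
$\delta^2$. Thus $\|\theta-w\|\leqslant1$ and $\|w\|\leqslant2$ throughout, and
there are at most $\delta^{-2}$ steps. The number of possible outcomes is at
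most $(2e^{\delta^3d}+2^{k+1}+3)^{1/\delta^2}$, which is at most $e^{2\delta d}$
for large $d$.
\end{proof}

Together with Lemma~\ref{lem:split}, the next lemma gives a form of the
Diaconis--Freedman theorem which has no exceptional directions.

\begin{lemma}\label{lem:clt}
For every $m$ there is a function $\omega_m$, with $\omega_m(\delta)\to0$ as
$\delta\to0$, such that the following holds. If $\|w\|\leqslant2$,
$r_1,\dots,r_m\in\Res(w)$, and $f:\R^m\times\Y\to[0,1]$ is $1$-Lipschitz in its
first argument, then
\[
\Big|\E f\big((w\cdot X+r_a\cdot X)_{a\leqslant m},Y\big)
-\E f\big((w\cdot X+r_a\cdot G)_{a\leqslant m},Y\big)\Big|\leqslant\omega_m(\delta).
\]
\end{lemma}

\begin{proof}
Fix $y\in\Y$ and $\xi\in\R^m$ with $\sum_a|\xi_a|\leqslant\Lambda$. Put
$\bar w=(\sum_a\xi_a)w$ and $\bar r=\sum_a\xi_ar_a$. For $t\in[0,1]$ let
\[
g_t=\one\{Y=y\}\,e^{-(1-t^2)\bar r^\top A_c\bar r/2},\qquad
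\Psi(t)=\E\big[g_t\,e^{\ii(\bar w+t\bar r)\cdot X}\big].
\]
Then $\Psi(1)$ and $\Psi(0)$ are the characteristic functions at $\xi$ of the
two random vectors in the statement, restricted to $\{Y=y\}$. The weight $g_t$
depends only on the cell and the label, and $\|\bar w+t\bar r\|\leqslant R$.
Differentiating,
\[
\Psi'(t)=\bar r\cdot S_{g_t}(\bar w+t\bar r)
-\E\big[g_t\,e^{\ii(\bar w+t\bar r)\cdot X}\,\bar r^\top A_c\bar w\big].
\]
By Equation~(\ref{eq:res}),
$|\Psi(1)-\Psi(0)|\leqslant17\Lambda^2\delta=17\sqrt\delta$.

Consider all pairs of laws on $\R^m\times\Y$ whose real coordinates have second
moments at most $9$, and whose restricted characteristic functions differ by at
most $17\sqrt\delta$ when $\sum_a|\xi_a|\leqslant\delta^{-1/4}$. Let
$\omega_m(\delta)$ be the supremum of the difference of expectations, over these
pairs and over $f$. Along any sequence of such pairs with $\delta\to0$, both
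laws converge weakly on a subsequence, by tightness. The limits have the same
characteristic functions and so coincide. Weak convergence is uniform over
bounded $1$-Lipschitz functions, and therefore $\omega_m(\delta)\to0$.
\end{proof}

We can now state the main result. Appendix~\ref{app:main} derives it from
Lemmas~\ref{lem:split} and~\ref{lem:clt} by exchanging the observations one at a
time.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there are $k$ and $d_0$ such that, if $d\geqslant d_0$, every
distribution satisfying Equation~(\ref{eq:A}) has a surrogate with at most $k$
cells, and at most $e^{\eps d}$ values of $w$, for which the following holds.
For every $n\geqslant d/\kappa$, every $\ell\in\Loss$, every nonempty
deterministic $\Theta\subset\Ball$ and every bounded deterministic
$\rho:\Theta\to\R$,
\[
\Pr\Big(\Big|\inf_{\theta\in\Theta}\{\hat R(\theta)+\rho(\theta)\}
-\inf_{\theta\in\Theta}\{\tilde R(\theta)+\rho(\theta)\}\Big|>\eps\Big)
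\leqslant4e^{-n\eps^2/9}.
\]
\end{theorem}

The surrogate does not depend on $n$, $\ell$, $\Theta$ or $\rho$. Taking
$\Theta$ to be a single point and letting $n\to\infty$, we see that it also
reproduces the population risk:
\begin{equation}\label{eq:marg}
\big|\E\ell(\theta\cdot X,Y)-\E\ell(w(\theta)\cdot X+r(\theta)\cdot G,Y)\big|\leqslant\eps,
\qquad\theta\in\Ball,\ \ell\in\Loss .
\end{equation}

Below, {\em with high probability} means with probability at least
$1-Ce^{-n/C}$. Here $C$, and the meaning of ``large $d$'', may depend on $\eps$,
and on $\psi$, $h$ and $B$ where these appear.

\begin{corollary}\label{cor:mdh}
Fix $\psi$, $B$ and $\eps>0$. For large $d$ there is a surrogate, with a number
of cells bounded independently of $d$ and at most $e^{\eps d}$ values of $w$,
such that for each nonempty deterministic $F\subset\Sph\times[-B,B]$, with high
probability,
\[
\Big|\inf_F\hat f-\inf_F\tilde f\Big|\leqslant\eps .
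\]
In particular this holds for the density on a hyperplane, $\hat f=\hat I$.
\end{corollary}

\begin{proof}
Both criteria are Lipschitz in $b$, with the constant of $\psi$. Divide $[-B,B]$
into finitely many intervals on each of which they vary by at most $\eps/4$. For
each interval take its midpoint $b_0$, and let $\Theta$ be the set of $v$ such
that $(v,b)\in F$ for some $b$ in the interval. If $\Theta$ is nonempty, apply
Theorem~\ref{thm:main}, with a smaller $\eps$, to an affine rescaling of
$\psi(\cdot-b_0,\cdot)$. A union bound completes the proof.
\end{proof}

The corollary also locates the MDH. Apply it to $F$ and to $F\setminus F_0$, for
any deterministic $F_0\subset F$. With high probability, if the surrogate
infimum outside $F_0$ exceeds that over $F$ by more than $2\eps$, then every MDH
lies in $F_0$. For example, $F_0$ may consist of the hyperplanes whose
population density, or classification error, lies in a given interval.

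\section{Evaluation of the Minimum Density}\label{sec:eval}

In this section we apply two Gaussian tools to the surrogate. Rotational
invariance gives a formula for the minimum, and Gordon's inequality gives a
bound on the overfitting.

\subsection{Isotropic Data}

Suppose that $\E XX^\top=I$, and put
\[
\chi=\frac1d\sup_{\|Q\|\leqslant1}\E\big|X^\top QX-\tr Q\big| .
\]
Smallness of $\chi$ is the usual condition for the Marchenko--Pastur law
\citep{BZ08,Yas16}. We have $\chi\to0$ as $d\to\infty$ for independent
standardised features with bounded $q$th moments, and for all isotropic
log-concave distributions \citep{PP09}. The next theorem shows that, together
with Equation~(\ref{eq:A}), this condition reduces projection pursuit to a
standard Gaussian problem.

Let $Z_1,\dots,Z_n$ be independent standard Gaussian vectors in $\R^d$,
independent of the data. For $w\in\Ball$ define
\[
\G(w)=\E\min_{u\in\Sph}\frac1n\sum_{i=1}^n
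\ell\Big(w\cdot X_i+\sqrt{1-\|w\|^2}\;u\cdot Z_i,\;Y_i\Big).
\]
This is deterministic, and it depends on the distribution only through the law
of $(w\cdot X,Y)$.

\begin{theorem}\label{thm:iso}
For every $\eps>0$ there is $\chi_0>0$ such that the following holds for large
$d$. Suppose that Equation~(\ref{eq:A}) holds, $\E XX^\top=I$ and
$\chi\leqslant\chi_0$. Then for every $n\geqslant d/\kappa$ and $\ell\in\Loss$,
with high probability,
\[
\Big|\min_{v\in\Sph}\hat R(v)-\min_{w\in\Ball}\G(w)\Big|\leqslant\eps .
\]
On the same event, for every minimiser $\hat v$ there is $w\in\Ball$ such that
$\G(w)\leqslant\min\G+\eps$ and
\[
\Big|\E\ell'(\hat v\cdot X,Y)-\E\ell'\big(w\cdot X+\sqrt{1-\|w\|^2}\,\zeta,\,Y\big)\Big|\leqslant\eps
\qquad\text{for all }\ell'\in\Loss .
\]
These expectations are over a new observation $(X,Y)$ and an independent
$\zeta\sim N(0,1)$.
\end{theorem}

\begin{proof}
For real $|g|\leqslant1$ the matrix $Q=\E[g(XX^\top-I)]$ has $\|Q\|\leqslant2$,
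and so $\|Q\|_F^2=\E[g(X^\top QX-\tr Q)]\leqslant2\chi d$. The partition with
one cell is therefore $4\chi$-regular. We take $\chi_0=\eta/4$ and use this
partition, so that $G_i=Z_i$. Below, $o(1)$ denotes a quantity which can be made
uniformly small by taking $\delta$ small and then $d$ large.

{\em Lower bound.} Let $w$ be a value taken on $\Sph$ by the map of
Lemma~\ref{lem:split}, and put $w'=w/\max\{1,\|w\|\}$. If $v=w+r$ is a unit
vector with $r\in\Res(w)$, then Equation~(\ref{eq:res}) gives
$\big|\|w\|^2+\|r\|^2-1\big|\leqslant4\delta$. Hence
\begin{equation}\label{eq:close}
\|w-w'\|\leqslant2\delta,\qquad\Big|\|r\|-\sqrt{1-\|w'\|^2}\Big|\leqslant2\sqrt\delta .
\end{equation}
By Equation~(\ref{eq:lip}), the expected infimum of $\tilde R$ over
$\{v\in\Sph:w(v)=w\}$ is at least $\G(w')-o(1)$. By Lemma~\ref{lem:swap} in the
appendix, the same is true of $\hat R$. Equation~(\ref{eq:conc}) and a union
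bound over $e^{2\delta d}$ values show that, with high probability,
\begin{equation}\label{eq:low}
\hat R(v)\geqslant\G(w(v)')-\eps/2\qquad\text{for all }v\in\Sph .
\end{equation}

{\em Upper bound.} Let $w$ minimise $\G$, and put $\sigma=\sqrt{1-\|w\|^2}$. The
joint law of the $Z_i$ is invariant under a common rotation. By applying an
independent uniform rotation before selecting it, we may take the minimiser $u$
in the definition of $\G(w)$ to be uniform on $\Sph$. Then
\[
\Pr(\sigma u\notin\Res(w))\leqslant2(e^{\delta^3d}+2)\,e^{-\delta^2d/2}=o(1).
\]
Lemma~\ref{lem:swap}, applied to $\{r\in\Res(w):\|r\|=\sigma\}$, now shows that
the expected infimum of $\hat R(w+r)$ over this set is at most $\G(w)+o(1)$. The
vectors $w+r$ are within $4\delta$ of $\Sph$. Equations~(\ref{eq:lip})
and~(\ref{eq:conc}) therefore give $\min_{\Sph}\hat R\leqslant\min\G+\eps/2$
with high probability.

This proves the first claim. For the second, take the vector $w(\hat v)'$, and
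use Equation~(\ref{eq:low}), Lemma~\ref{lem:clt} with $m=1$, and
Equation~(\ref{eq:close}).
\end{proof}

For centred isotropic data the population balancing constraint is
$|b|\leqslant\alpha$. A grid over $b$ shows that, under the assumptions of
Theorem~\ref{thm:iso}, the empirical density on the MDH is asymptotically
\[
\min_{\|w\|\leqslant1,\ |b|\leqslant\alpha}\ \E\min_{u\in\Sph}\frac1n\sum_{i=1}^n
K_h\Big(w\cdot X_i+\sqrt{1-\|w\|^2}\;u\cdot Z_i-b\Big).
\]
The MDH thus spends a share $\|w\|^2$ of its normal vector on structure in the
population, and the rest on fitting Gaussian noise. The choice $w=0$ gives the
value for a Gaussian sample. Within this class of distributions, Gaussian data
therefore have asymptotically the {\em largest} minimum density, which makes
them the least cautious reference for judging whether a low value indicates
clusters.

\subsection{The Depth of Spurious Valleys}

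We return to general distributions. For $\lambda>0$ define the Moreau envelope
\[
\ell_\lambda(t,y)=\min_{a\in\R}\{\ell(t-a,y)+\lambda a^2\},
\]
which again belongs to $\Loss$. The next theorem says, in Lagrangian form, that
a search over directions achieves no more than moving the projections by a root
mean square distance of $D/\sqrt n$, where $D$ bounds the norm of the data. For
Gaussian data, bounds of this form are due to \citet{Zhou22} and, in terms of
Wasserstein distance, to \citet{MZ22}. We apply their comparison argument in
each cell of the surrogate.

\begin{theorem}\label{thm:moreau}
Let $\eps>0$ and let $d$ be large. Suppose that Equation~(\ref{eq:A}) holds and
that $\|X\|\leqslant D$ almost surely, where $D$ may depend on $d$. For every
$n\geqslant d/\kappa$, $\ell\in\Loss$ and $\lambda>0$, with high probability,
\[
\hat R(\theta)\geqslant\E\ell_\lambda(\theta\cdot X,Y)-\frac{\lambda D^2}{n}-\eps
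\qquad\text{for all }\theta\in\Ball .
\]
\end{theorem}

\begin{proof}
Take the surrogate of Theorem~\ref{thm:main} with an accuracy $\eps'$ much
smaller than $\eps$ and $\eps^2/\kappa$. Put
$\rho(\theta)=-\E\ell_\lambda(\theta\cdot X,Y)$. Fix a value $w$, and let $\Phi$
be the infimum of $\tilde R+\rho$ over those $\theta=w+r$ with $w(\theta)=w$. By
Equation~(\ref{eq:conc}), a union bound over $w$, and Theorem~\ref{thm:main}, it
suffices to prove that $\E\Phi\geqslant-\lambda D^2/n-2\eps'$.

Condition on the pairs $(X_i,Y_i)$, and let $n_j$ be the number of observations
in cell $j$. The values $r\cdot G_i$ in that cell form the vector
$\Gamma_jA_j^{1/2}r$, where the $\Gamma_j$ are independent standard Gaussian
$n_j\times d$ matrices. Since $\ell(t,y)=\min_z\{\ell(z,y)+|t-z|\}$,
\[
n\Phi=\inf_{r,\,z}\ \max_{u\in[-1,1]^n}\Big\{\sum_ju_{(j)}^\top\Gamma_jA_j^{1/2}r
+\sum_i\big[\ell(z_i,Y_i)+u_i(w\cdot X_i-z_i)\big]+n\rho(w+r)\Big\},
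\]
where $z\in\R^n$ and $u_{(j)}$ is the block of $u$ belonging to cell $j$.

We use the inequality of \citet{Gor85}, in the following form
\citep[see][]{TOH15}. For finite families of vectors $a_s,u_t$ and numbers
$\varphi_{st}$, and independent standard Gaussian $\Gamma,\gamma,g,\zeta$ of the
appropriate dimensions,
\[
\E\min_s\max_t\big\{u_t^\top\Gamma a_s+\gamma\|u_t\|\|a_s\|+\varphi_{st}\big\}
\geqslant\E\min_s\max_t\big\{\|u_t\|\,g\cdot a_s+\|a_s\|\,\zeta\cdot u_t+\varphi_{st}\big\}.
\]
It extends to our index sets by continuity and monotone convergence. Apply it to
each $\Gamma_j$ in turn. Dropping the terms in $\gamma$ costs at most
$\sum_j(n_j\|A_j\|)^{1/2}$, whose mean is at most $k\sqrt n$ because
$p_j\|A_j\|\leqslant1$. As $\|r\|\leqslant1$, the new expression in braces is at
least
\begin{equation}\label{eq:aux}
-\Big\|\sum_j\|u_{(j)}\|A_j^{1/2}g_j\Big\|+\sum_i\big[\ell(z_i,Y_i)+u_i(t_i-z_i)\big]+n\rho(w+r),
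\end{equation}
where $t_i=w\cdot X_i+\sigma_{c(X_i)}\zeta_i$ and $\sigma_j=\|A_j^{1/2}r\|$.

Since $\tr A_j\leqslant D^2$, the square of the norm in Equation~(\ref{eq:aux})
is at most $D^2\|u\|^2+\Xi$, where
\[
\Xi=\sum_{j,l}\sqrt{n_jn_l}\,\big|g_j^\top A_j^{1/2}A_l^{1/2}g_l-\one\{j=l\}\tr A_j\big| .
\]
Each absolute value has mean at most $(2d\|A_j\|\|A_l\|)^{1/2}$, and so
$\E\,\Xi\leqslant k^2n\sqrt{2d}$. The norm itself is at most
$\lambda D^2+\|u\|^2/(4\lambda)+\sqrt\Xi$. The maximum over $u$ now separates,
and
\[
\ell(z,y)+\max_{|u|\leqslant1}\Big\{u(t-z)-\frac{u^2}{4\lambda}\Big\}
=\min_a\big\{\ell(z,y)+|t-z-a|+\lambda a^2\big\}\geqslant\ell_\lambda(t,y).
\]
Consequently
\[
\E\Phi\geqslant\E\inf_r\Big\{\frac1n\sum_i\ell_\lambda(t_i,Y_i)+\rho(w+r)\Big\}
-\frac{\lambda D^2}n-\frac{k+k(2d)^{1/4}}{\sqrt n}.
\]
The average on the right depends on $r$ only through $\sigma_1,\dots,\sigma_k$,
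and $\sum_jp_j\sigma_j^2\leqslant1$. By symmetrisation and contraction, its
largest deviation below its mean has expectation at most $2\sqrt{k/n}$. By
Equation~(\ref{eq:marg}) that mean is at least $-\rho(w+r)-\eps'$. All terms
involving $k$ tend to zero as $d\to\infty$, which proves the claim.
\end{proof}

\begin{corollary}\label{cor:depth}
Fix $h$ and $B$, and put $V(v,b)=\E K_h'(v\cdot X-b)^2$. Under the assumptions
of Theorem~\ref{thm:moreau}, with high probability, for all $v\in\Sph$ and
$|b|\leqslant B$,
\[
\big|\hat I(v,b)-I_h(v,b)\big|\leqslant D\sqrt{\frac{V(v,b)}{n}}+\frac{D^2}{2\sqrt{2\pi}\,nh^3}+\eps .
\]
\end{corollary}

\begin{proof}
We may assume $D^2/n\leqslant2h^2$, since otherwise the right hand side exceeds
$\max K_h$. We have $|K_h''|\leqslant\nu:=(\sqrt{2\pi}\,h^3)^{-1}$. For
$\lambda=\nu/2+\mu$ with $\mu>0$, Taylor's theorem shows that the Moreau
envelope of $\pm K_h$ is at least $\pm K_h-(K_h')^2/(4\mu)$. After an affine
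rescaling, Theorem~\ref{thm:moreau} gives, for each fixed $b$ and $\mu$,
\[
|\hat I(v,b)-I_h(v,b)|\leqslant\frac{V(v,b)}{4\mu}+\Big(\mu+\frac\nu2\Big)\frac{D^2}n+\frac\eps2
\qquad\text{for all }v\in\Sph .
\]
Take a union bound over a fine grid of $b$, and over $\mu=\sqrt{nV_0}/(2D)$,
where $V_0$ runs through a fine grid of $(0,\max (K_h')^2]$. For each $(v,b)$
use the nearest grid value of $b$, and the smallest $V_0$ that is at least the
corresponding value of $V$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

Neither ingredient of the surrogate can be omitted. If $X$ is uniform on
$\{-1,1\}^d$ and $w\equiv0$, then the surrogate replaces the first coordinate,
which is a sign, by a standard normal variable. This contradicts
Equation~(\ref{eq:marg}) for small $\eps$.

Next let $X$ be zero or standard Gaussian with equal probability, and suppose
that there is only one cell, so that $G\sim N(0,I/2)$. If $w$ takes fewer than
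$2^d$ values then, by comparing volumes, some $\theta\in\Ball$ has
$\|r(\theta)\|>1/2$. For $\ell(t)=\max\{0,1/8-|t|\}$ we have
$\E\ell(\theta\cdot X)\geqslant1/16$, whereas the surrogate gives less than
$1/50$. Again Equation~(\ref{eq:marg}) fails for small $\eps$.

Finally, the condition $q>2$ is sharp.

\begin{proposition}\label{prop:sharp}
Let $X$ be uniform on $\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$, so that
$\E XX^\top=I$. Then the conclusions of Theorems~\ref{thm:main}
and~\ref{thm:moreau} are false.
\end{proposition}

\begin{proof}
Let $n=md$ for a fixed integer $m\geqslant\max\{1024,1/\kappa\}$. Take
$D=\sqrt d$, $\lambda=4$ and $\ell(t)=\min\{1,\max\{0,t+1/2\}\}$. For
$\theta\in\Theta=\{\pm d^{-1/2}\}^d$ the projection $\theta\cdot X$ is a fair
sign. Since $\ell_\lambda(1)=1$ and $\ell_\lambda(-1)=0$, the conclusion of
Theorem~\ref{thm:moreau} would give $\min_\Theta\hat R\geqslant1/2-4/m-\eps$
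with high probability.

On the other hand $\min_\Theta\hat R=1/2-(2n)^{-1}\sum_j|T_j|$, where
$T_j=d^{-1/2}\sum_ie_j\cdot X_i$. We have $\E T_j^2=m$ and
$\E T_j^4\leqslant4m^2$, so $\E|T_j|\geqslant\sqrt m/2$ by H\"older's
inequality. Thus
\[
\E\min_\Theta\hat R\leqslant\frac12-\frac1{4\sqrt m}\leqslant\frac12-\frac8m,
\]
which is a contradiction for $\eps<4/m$ and large $d$. The proof of
Theorem~\ref{thm:moreau} uses the $q$th moment only through the conclusion of
Theorem~\ref{thm:main}. That conclusion therefore fails as well.
\end{proof}

\section{Conclusions}\label{sec:concl}

When projections have bounded moments of some order above two, and $d=O(n)$, the
minimum density hyperplane responds to two things. One is a family of population
directions which is too small to overfit. The other is Gaussian noise with
finitely many covariance matrices. The same holds for every bounded Lipschitz
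projection index, with or without labels, and second moments alone do not
suffice.

Several questions are left open. Our results concern global minima, a fixed
bandwidth and deterministic constraints, so they do not cover the hard margin
limit or the output of a local search. The constants $k$ and $d_0$ given by the
proofs are far too large for numerical use. Finally, Theorem~\ref{thm:iso}
reduces the minimum density to a Gaussian problem, but does not evaluate that
problem in closed form.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need one further lemma, which compares expected minima for a fixed $w$. Its
proof is Lindeberg's exchange argument applied to a smoothed minimum. The
reduction to finitely many projections by polynomial approximation follows
\citet{MS22}. We keep the notation introduced after Lemma~\ref{lem:entropy}.

\begin{lemma}\label{lem:swap}
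For every $\eps>0$ the following holds if $\delta$ is small enough. Let
$\|w\|\leqslant2$, let $U\subset\Res(w)$ be nonempty, let $\rho:U\to\R$ be
bounded, and let $\ell\in\Loss$ and $n\geqslant d/\kappa$. Put
\[
\ell_i(r)=\ell(w\cdot X_i+r\cdot X_i,Y_i),\qquad
\tilde\ell_i(r)=\ell(w\cdot X_i+r\cdot G_i,Y_i).
\]
Then
\[
\Big|\E\inf_{r\in U}\Big\{\frac1n\sum_i\ell_i(r)+\rho(r)\Big\}
-\E\inf_{r\in U}\Big\{\frac1n\sum_i\tilde\ell_i(r)+\rho(r)\Big\}\Big|\leqslant\eps .
\]
\end{lemma}

\begin{proof}
The infima are upper semicontinuous in the data, and hence measurable. Choose
$\tau\in(0,1)$ with $\tau(1+2\sqrt\kappa)\leqslant\eps/8$, and a $\tau$-net
$U'\subset U$ of at most $(3/\tau)^d$ points. For $r\in U'$ let $\rho'(r)$ be
the infimum of $\rho$ over the points of $U$ within distance $\tau$ of $r$. By
Equation~(\ref{eq:lip}), replacing $(U,\rho)$ by $(U',\rho')$ changes each of
the two expectations by at most $\eps/8$.

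Choose $\beta\geqslant1$ with $\kappa\log(3/\tau)/\beta\leqslant\eps/8$. At a
further cost of $\eps/8$ we replace the first minimum by
\[
-\frac1{\beta n}\log\sum_{r\in U'}\exp\Big\{-\beta\sum_i\ell_i(r)-\beta n\rho'(r)\Big\},
\]
and we treat the second in the same way. It remains to show that the
expectations of these smoothed minima differ by at most $\eps/2$.

Exchange $\ell_i$ for $\tilde\ell_i$, for $i=1,\dots,n$ in turn. At step $i$ let
$\langle\cdot\rangle$ denote the average over $r\in U'$ with the current
exponential weights, omitting the $i$th loss. These weights are independent of
$(X_i,Y_i,G_i)$. The step changes the expectation by $\Delta_i/(\beta n)$ in
absolute value, where
\[
\Delta_i=\big|\E\log\langle e^{-\beta\ell_i}\rangle-\E\log\langle e^{-\beta\tilde\ell_i}\rangle\big| .
\]
Both averages lie in $[e^{-\beta},1]$. Choose a polynomial
$\sum_{m=0}^{m_0}a_mx^m$ which is within $\beta\eps/8$ of $\log x$ on this
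interval. The power $\langle e^{-\beta\ell_i}\rangle^m$ is an average, over
$r_1,\dots,r_m\in U'$, of $\prod_{a\leqslant m}e^{-\beta\ell_i(r_a)}$. This
product takes values in $[0,1]$, and is a $\beta\sqrt m$-Lipschitz function of
the $m$ projections. Conditioning on the weights and applying
Lemma~\ref{lem:clt}, we obtain
\[
\frac{\Delta_i}{\beta}\leqslant\frac\eps4+\sum_{m=1}^{m_0}|a_m|\sqrt m\,\omega_m(\delta).
\]
The polynomial depends only on $\eps$ and $\kappa$, so the right hand side is at
most $\eps/2$ for small $\delta$. Summing over the $n$ steps completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\delta\leqslant\min\{\eps/2,\eps^2/(18\kappa)\}$ so small that
Lemma~\ref{lem:swap} holds with accuracy $\eps/3$. This determines $\eta$
through Lemma~\ref{lem:entropy}, then $k$ through Lemma~\ref{lem:partition}, and
finally $d_0$. Use the partition of Lemma~\ref{lem:partition} and the map of
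Lemma~\ref{lem:split}, which takes at most $e^{2\delta d}\leqslant e^{\eps d}$
values.

For each value $w$ taken on $\Theta$, let $\Phi_w$ and $\tilde\Phi_w$ be the
infima of $\hat R+\rho$ and $\tilde R+\rho$ over
$\{\theta\in\Theta:w(\theta)=w\}$. The remainders of these vectors lie in
$\Res(w)$, so $|\E\Phi_w-\E\tilde\Phi_w|\leqslant\eps/3$ by
Lemma~\ref{lem:swap}. By Equation~(\ref{eq:conc}), the probability that any of
the variables $\Phi_w,\tilde\Phi_w$ is further than $\eps/3$ from its mean is at
most
\[
4\exp\{2\delta d-2n\eps^2/9\}\leqslant4e^{-n\eps^2/9}.
\]
Outside this event $|\Phi_w-\tilde\Phi_w|\leqslant\eps$ for every $w$, and the
theorem follows on minimising over $w$.
\end{proof}

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem[Bai and Zhou(2008)]{BZ08}
Z.~Bai and W.~Zhou. Large sample covariance matrices without independence
structures in columns. {\em Statistica Sinica}, 18, 2008.

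\bibitem[Ben-David et~al.(2009)]{BD09}
S.~Ben-David, T.~Lu, D.~P\'al, and M.~Sot\'akov\'a. Learning low-density
separators. In {\em AISTATS}, 2009. arXiv:0805.2891.

\bibitem[Bickel et~al.(2018)]{BKN18}
P.~J. Bickel, G.~Kur, and B.~Nadler. Projection pursuit in high dimensions.
{\em Proceedings of the National Academy of Sciences}, 115, 2018.

\bibitem[Bobkov et~al.(2020)]{BCG20}
S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze. Normal approximation for
weighted sums under a second order correlation condition. {\em Annals of
Probability}, 48, 2020. arXiv:1906.09063.

\bibitem[Borgs et~al.(2019)]{BCCZ19}
C.~Borgs, J.~T. Chayes, H.~Cohn, and Y.~Zhao. An $L^p$ theory of sparse graph
convergence I. {\em Transactions of the American Mathematical Society}, 372,
2019.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart. {\em Concentration Inequalities}.
Oxford University Press, 2013.

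\bibitem[Dandi et~al.(2023)]{Dan23}
Y.~Dandi, L.~Stephan, F.~Krzakala, B.~Loureiro, and L.~Zdeborov\'a.
Universality laws for Gaussian mixtures in generalized linear models. In {\em
NeurIPS}, 2023.

\bibitem[Diaconis and Freedman(1984)]{DF84}
P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. {\em
Annals of Statistics}, 12:793--815, 1984.

\bibitem[D\"umbgen and Zerial(2011)]{DZ13}
L.~D\"umbgen and P.~Zerial. On low-dimensional projections of high-dimensional
distributions. arXiv:1107.0417, 2011.

\bibitem[El~Karoui(2018)]{ElK18}
N.~El~Karoui. On the impact of predictor geometry on the performance on
high-dimensional ridge-regularized generalized robust regression estimators.
{\em Probability Theory and Related Fields}, 170, 2018.

\bibitem[Frieze and Kannan(1999)]{FK99}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. {\em
Combinatorica}, 19, 1999.

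\bibitem[Gordon(1985)]{Gor85}
Y.~Gordon. Some inequalities for Gaussian processes and applications. {\em
Israel Journal of Mathematics}, 50, 1985.

\bibitem[Hu and Lu(2023)]{HL23}
H.~Hu and Y.~M. Lu. Universality laws for high-dimensional learning with random
features. {\em IEEE Transactions on Information Theory}, 69, 2023.

\bibitem[Huang et~al.(2026)]{HSS26}
B.~Huang, M.~Sellke, and N.~Sun. Algorithmic threshold for high-dimensional
projection pursuit I: general theory. arXiv:2608.29416, 2026.

\bibitem[Mai and Liao(2025)]{ML25}
X.~Mai and Z.~Liao. The breakdown of Gaussian universality in classification of
high-dimensional linear factor mixtures. In {\em ICLR}, 2025.

\bibitem[Montanari and Saeed(2022)]{MS22}
A.~Montanari and B.~Saeed. Universality of empirical risk minimization. In {\em
COLT}, 2022.

\bibitem[Montanari and Zhou(2022)]{MZ22}
A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions:
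from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

\bibitem[Montanari et~al.(2023)]{MRSS23}
A.~Montanari, F.~Ruan, B.~Saeed, and Y.~Sohn. Universality of max-margin
classifiers. arXiv:2310.00176, 2023.

\bibitem[Pajor and Pastur(2009)]{PP09}
A.~Pajor and L.~Pastur. On the limiting empirical measure of eigenvalues of the
sum of rank one matrices with log-concave distribution. {\em Studia
Mathematica}, 195, 2009.

\bibitem[Pavlidis et~al.(2016)]{PHT16}
N.~G. Pavlidis, D.~P. Hofmeyr, and S.~K. Tasoulis. Minimum density hyperplanes.
{\em Journal of Machine Learning Research}, 17:1--33, 2016. arXiv:1507.04201.

\bibitem[Stefanski(1989)]{Ste89}
L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean
with application to measurement error models. {\em Communications in Statistics:
Theory and Methods}, 18, 1989.

\bibitem[Sudakov(1978)]{Sud78}
V.~N. Sudakov. Typical distributions of linear functionals in
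finite-dimensional spaces of high dimension. {\em Doklady Akademii Nauk SSSR},
243, 1978.

\bibitem[Thrampoulidis et~al.(2015)]{TOH15}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi. Regularized linear regression: a
precise analysis of the estimation error. In {\em COLT}, 2015.

\bibitem[Wen et~al.(2025)]{Wen25}
G.~G. Wen, H.~Hu, Y.~M. Lu, Z.~Fan, and T.~Misiakiewicz. When does Gaussian
equivalence fail and how to fix it: non-universal behavior of random features
with quadratic scaling. Preprint, 2025.

\bibitem[Yaskov(2016)]{Yas16}
P.~Yaskov. Necessary and sufficient conditions for the Marchenko--Pastur
theorem. {\em Electronic Communications in Probability}, 21, 2016.

\bibitem[Zhou et~al.(2022)]{Zhou22}
L.~Zhou, F.~Koehler, P.~Sur, D.~J. Sutherland, and N.~Srebro. A non-asymptotic
Moreau envelope theory for high-dimensional generalized linear models. In {\em
NeurIPS}, 2022.

\end{thebibliography}
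\end{document}
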